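# A noiseless bit yields the least work per unit capacity under stepwise equilibration and full landscape control

Claude

*Autonomous unpublished manuscript*

## Abstract

An information engine that is driven quasistatically between measurements can convert all of its information into work. Under stepwise equilibration, each measurement is followed by a single quench, and part of the information is dissipated. We ask which detector suffers most from this restriction. For a finite classical system with a freely controllable energy landscape and a landscape-independent detector of Shannon capacity $C$, we prove that the optimal long-run work per cycle, before memory costs, lies between $\kappa k_{\mathrm B}TC$ and $k_{\mathrm B}TC$. Here $\kappa=\mathrm W_0(1/e)/\ln2\approx0.4017$, with $\mathrm W_0$ the Lambert function. Both constants are sharp, and the lower one is attained by the noiseless one-bit detector. More generally, no detector of capacity $\ln M$ yields less work than a noiseless one with $M$ outcomes. For controllers that use only the latest reading, the sharp lower constant is $1/e$. With $k$ quenches per measurement, a fraction $k/(k+2)$ of the capacity can always be converted, whatever the number of states.

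## I. Introduction

How much work can be drawn from a heat bath with a given measuring device is a question that goes back to Szilard [1]. The generalized second law limits the work per measurement to $k_{\mathrm B}T$ times the mutual information [2,3], and hence to $k_{\mathrm B}T$ times the Shannon capacity of the detector. The limit is approached by a quench that puts the posterior in equilibrium, followed by a quasistatic return [4,5]. This takes an unbounded number of interventions per measurement.

Engines without the quasistatic stroke have mostly been optimized one model at a time, notably for harmonic traps [6–8] and two-state systems [9–11]. Mottes and Brenner [12] recently gave a general formulation in which every cycle consists of equilibration, one observation, and one quench. They derived its Bellman recursion and solved it for a translated harmonic trap. In their solution, the fraction of the information converted into work tends to zero as the detector becomes precise, which they attribute to controlling only the trap center.

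Suppose that every restriction on the landscape is lifted and only the single quench is kept. Can the converted fraction still be arbitrarily small? If not, which detector is the worst? Quenching to the posterior in every cycle dissipates nothing [13], but it confines a finite system until there is nothing left to learn. An engine that runs indefinitely must use the same quench both to exploit the last reading and to release the system for the next.

We answer both questions for all finite systems observed by a fixed detector with finitely many outcomes. At least $40.17\%$ of the capacity can always be converted, and the worst detector is Szilard's error-free binary one. The proof does not require solving the recursion. A pointwise inequality first shows that a noiseless detector is the worst of its capacity, and settles all capacities of at least one bit. Below one bit, either two states are distinguished well enough to run a two-level engine, or the readings are ambiguous enough that accumulating them pays.

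The same methods give the exact worst case for memoryless controllers and a sharp bound for finite sequences of quenches [14,15]. We compare with the closest earlier results in Sec. IV. Complete proofs are in the Supplementary Information.

## II. Work yield of a detector in the stepwise-equilibration limit

We use the protocol of Ref. [12] and set $k_{\mathrm B}T=1$. In cycle $n=0,\dots,N-1$, the microstate $x_n$ is drawn afresh from the Boltzmann distribution $p_n$ of the current Hamiltonian $H_n$. The detector returns $o_n$ with probability $K(o_n\mid x_n)$. The controller then selects $H_{n+1}$ from the readings so far and supplies the work $H_{n+1}(x_n)-H_n(x_n)$. The endpoints $H_0$ and $H_N$ are prescribed, and $W_N^*$ is the infimum of the expected total work $\langle W\rangle$.

Unless stated otherwise, we assume that the sets of states and readings are finite, that every real-valued Hamiltonian is available, and that the kernel $K$ does not depend on the Hamiltonian.

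Write $D$ for relative entropy, $pK$ for the law of the reading under a prior $p$, and $p(\cdot\mid o)$ for the posterior. The mutual information and the capacity are

$$
I(p)=\sum_o(pK)(o)\,D\bigl(p(\cdot\mid o)\,\|\,p\bigr),\qquad C=\max_pI(p).\tag{1}
$$

We take $C>0$ throughout. With $\mu_n=p_n(\cdot\mid o_n)$, the work obeys the balance

$$
\Delta F-\langle W\rangle=\sum_{n=0}^{N-1}\mathbb E\Bigl[\underbrace{I(p_n)}_{\text{acquired}}-\underbrace{D(\mu_n\|p_{n+1})}_{\text{dissipated}}\Bigr].\tag{2}
$$

We define the *yield* of the detector as

$$
G=\lim_{N\to\infty}\frac{-W_N^*}{N}.\tag{3}
$$

The limit exists and is independent of the endpoints (Supplementary Section S1). It is the break-even value of the per-cycle overhead $c$ considered in Ref. [12]: the total cost $W_N^*+cN$ has a finite minimizer when $c>G$ and is unbounded below when $c<G$. The cost of creating and resetting the record is not included in $G$.

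## III. Universal bounds under full landscape control

Our main result is that, under the assumptions of Sec. II, every detector satisfies

$$
\boxed{\;\kappa\,C\le G\le C,\qquad \kappa=\frac{g_*}{\ln2}=0.4017\ldots,\qquad g_*=\mathrm W_0(1/e)=0.2784\ldots\;}\tag{4}
$$

Here $\mathrm W_0(z)$ is the nonnegative solution of $we^w=z$. Every noiseless two-outcome detector attains the lower bound. Conversely, $G=\kappa C$ requires that $C=\ln2$ and that some pair of states is distinguished without error. The upper bound follows from Eq. (2) and can be approached at every capacity.

### A. Memoryless feedback and the noiseless benchmark

Call a policy *memoryless* if $H_{n+1}$ is a fixed function of $o_n$ alone, and let $G_1\le G$ be the supremum of the long-run work per cycle of such policies. Fix a strictly positive reference distribution $p$ and weights $a,b>0$ with $a+b=1$. Consider the quench to the landscape with Boltzmann distribution

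$$
p_{n+1}=a\,p(\cdot\mid o_n)+b\,p.\tag{5}
$$

The first term holds the system where it was seen, and the second releases it. Averaged over readings, the microstate keeps the law $p$. The work extracted per cycle is the average, over $\mu=p(\cdot\mid o)$, of

$$
w_b(\mu)=b\sum_x\bigl[\mu(x)-p(x)\bigr]\ln\!\left[b+a\,\frac{\mu(x)}{p(x)}\right].\tag{6}
$$

This work is controlled by the strictly convex function

$$
\phi(j)=\mathrm W_0\!\left(\frac{e^{j}-1}{e}\right).\tag{7}
$$

For any $j>0$, the choice $b=\phi'(j)$ gives, for every $\mu$,

$$
w_b(\mu)\ge\phi(j)+b\,\bigl[D(\mu\|p)-j\bigr]\tag{8}
$$

(Supplementary Section S2). Taking $j=I(p)$ and averaging shows that the policy extracts at least $\phi(I(p))$ per cycle. Optimizing over $p$ yields

$$
\boxed{\;G\ge G_1\ge\phi(C)\ge C/e.\;}\tag{9}
$$

Two converses show what is exact in this bound (Supplementary Section S3). First, for a noiseless detector with $M$ possible outcomes, $G=\phi(\ln M)$. It therefore minimizes the yield among all detectors of capacity $\ln M$.

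Second, let a detector on $m$ states report a uniformly random list of $s<m$ states containing the true one. Then $C=\ln(m/s)$ and $G_1=\phi(C)$. Thus $\phi$ is the exact memoryless worst case at a dense set of capacities. Since $\phi(C)/C\to1/e$ as $C\to0$, the memoryless constant $1/e$ is sharp.

The ratio $\phi(C)/C$ is increasing and equals $\kappa$ at one bit. Equation (9) therefore proves Eq. (4) for $C\ge\ln2$. The list detectors show that memory is needed below that value.

### B. Overlap–memory trade-off below one bit

We measure the ambiguity of a detector by the overlap of its two most distinguishable states,

$$
\omega=\min_{x,x'}\sum_o\min\{K(o\mid x),K(o\mid x')\}.\tag{10}
$$

When $\omega$ is small, the controller can confine the system to these two states and raise whichever one appears empty. This gives

$$
G\ge g_*-\frac{1+g_*}{2}\,\omega.\tag{11}
$$

When $\omega$ is large, it can instead use the posterior of the current landscape,

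$$
p_{n+1}=a\,\mu_n+b\,p.\tag{12}
$$

This is the fixed-share update of online learning [16], applied to a Boltzmann distribution. It needs no memory beyond the Hamiltonian itself.

Under this policy each landscape retains information from earlier readings, and at most a fraction $1-\omega$ of that information is duplicated by the next reading. The rest adds to the divergence in Eq. (8). With $h(u)=u\ln u-u+1$, the result is

$$
G\ge\phi(j)+b\left[\frac{C}{1-\omega\,h(b)}-j\right],\qquad b=\phi'(j),\tag{13}
$$

for every $j>0$ (Supplementary Section S4).

The bound (11) decreases with $\omega$, while the bound (13) increases. In Supplementary Section S5 we show that, whenever $C<\ln2$, at least one of them exceeds $\kappa C$. This completes the proof of Eq. (4).

At exactly one bit, Eq. (13) gives $G\ge g_*+0.06\,\omega$. A detector that delivers its bit without ever separating two states perfectly thus yields strictly more work than the error-free one.

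### C. Weak and strong detectors

The single quench costs a vanishing fraction of the capacity at both extremes. For strong detectors, Eq. (9) gives $G\ge C-\ln C-1+o(1)$. For weak ones, put $\eta=1-\omega$. If $\eta<1$, the policy (12) with $b=\sqrt\eta$ gives

$$
\frac GC\ge(1-\sqrt\eta)\,\frac{\ln(1/\eta)}{2+\ln(1/\eta)},\qquad\text{and}\qquad\eta\le\sqrt{2C}\tag{14}
$$

(Supplementary Section S6). Hence $G/C\to1$, uniformly over detectors, both as $C\to0$ and as $C\to\infty$.

Equation (14) also shows that the upper bound in Eq. (4) is sharp. A detector that reveals the state with probability $\eta$ and otherwise returns a blank has $C=\eta\ln m$ on $m$ states. Letting $m\to\infty$ at fixed $C$ gives $G\to C$.

The guarantee $\phi(I(p))$ for the policy (5) holds for continuous systems too. Consider the harmonic trap and Gaussian detector of Ref. [12], which resolves a fraction $\chi$ of the equilibrium variance and has $I=-\frac12\ln(1-\chi)$. The policy adds a narrow well at the estimated position inside the fixed trap. At $\chi=0.99$ it extracts more than $1.1$ per cycle, against $\chi/2=0.495$ for the optimally translated trap. As $\chi\to1$, its work divided by $I$ tends to one rather than zero.

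### D. Several quenches per measurement

Mixtures also quantify the approach to the quasistatic limit. Define

$$
\gamma_0=0,\qquad\gamma_k=e^{\gamma_{k-1}-1},\qquad\text{so that}\qquad\gamma_k\ge\frac{k}{k+2}.\tag{15}
$$

Let a system have any distribution $\mu$ under a Hamiltonian with Boltzmann distribution $p$. Passing through $k$ suitable intermediate Hamiltonians, with equilibration in each, and returning to the original one extracts at least $\gamma_kD(\mu\|p)$. No larger constant holds for all $\mu$ and $p$. Consequently, an engine allowed $k$ quench-and-relax steps per measurement has a yield of at least $\gamma_kC$ per measurement (Supplementary Section S7).

## IV. Discussion

Under full landscape control, the long-run value of the Bellman recursion of Ref. [12] is fixed by the Shannon capacity to within a factor $1/\kappa<2.5$, whatever the size of the system. No cycle acquires more than $C$ on average, so optimal protocols also convert at least a fraction $\kappa$ of the information they acquire in the long run. The vanishing efficiency of the translated trap cannot occur in this setting.

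The closest earlier results concern a single relaxation from a known distribution. Pavlichin and Weissman [14] and Ansbacher *et al.* [15] characterized the optimal intermediate distributions through the Lambert function. The number $\phi(\ln M)$ is a special case of their one-intermediary optimum, and we claim no novelty for it. Reference [15] also bounds the extracted work from below by the Fisher–Rao distance, asymptotically in the number of steps. The bound of Sec. III D holds at every $k$, is proportional to the available free energy, and has the best constant.

On the feedback side, Eq. (12) with $b=0$ is the reversible confinement of Granger *et al.* [13]. The benefit of retaining noisy readings was demonstrated for two-state engines in Refs. [9,10]. Hartle *et al.* [17] restrict the repertoire of quenches but keep the quasistatic return. We know of no earlier bound on single-quench engines that is uniform over detectors, or that identifies an extremal detector.

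Complete equilibration and unrestricted landscapes are essential to our proofs, and time enters only through the number of cycles. The constant $\kappa$ also relies on a fixed kernel. If the kernel depends on the Hamiltonian, one can return to the reference landscape in every second cycle and discard the intervening reading. This still extracts $\phi(I)/2$ per cycle, with $I$ evaluated at the reference.

Two questions remain open here. We have not found the least yield at capacities for which $e^C$ is not an integer, when memory is allowed. Nor have we identified the worst detector when $k\ge2$ quenches follow each measurement.

---

# Supplementary Information

Besides textbook inequalities, we use one published theorem [18]. For a finite stochastic kernel $K$ with overlap $\omega$ as in Eq. (10), and for any distributions $\rho$ and $p>0$,

$$
D(\rho K\|pK)\le(1-\omega)\,D(\rho\|p).\tag{S1}
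$$

## S1. Work identities and existence of the yield

**Work identities.** Write $H_n=F_n-\ln p_n$. The free energies telescope, so

$$
\Delta F-W=\sum_{n=0}^{N-1}\ln\frac{p_{n+1}(x_n)}{p_n(x_n)}.\tag{S2}
$$

Given the readings up to $o_n$, the state $x_n$ has law $\mu_n$. The $n$th term therefore has conditional mean $D(\mu_n\|p_n)-D(\mu_n\|p_{n+1})$. This proves Eq. (2).

Call a protocol *closed* if $H_N=H_0$, and put $p=p_0$. Divide the numerator and denominator of each term in Eq. (S2) by $p(x_n)$, and collect the terms containing the same landscape. This gives

$$
-\langle W\rangle=\sum_{n=0}^{N-2}\mathbb E\,w(\mu_n,p_{n+1}),\tag{S3}
$$

where

$$
w(\mu,\rho)=\sum_x[\mu(x)-\rho(x)]\ln\frac{\rho(x)}{p(x)}=D(\mu\|p)-D(\mu\|\rho)-D(\rho\|p).\tag{S4}
$$

In particular, $w(\mu,a\mu+bp)=w_b(\mu)$.

**Existence.** Let $A_N$ be the supremum of $-\langle W\rangle$ over closed $N$-cycle protocols at a fixed Hamiltonian. Equation (2) gives $0\le A_N\le NC$, and concatenation gives $A_{N+N'}\ge A_N+A_{N'}$. By Fekete's lemma, $A_N/N$ converges to its supremum.

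Any pair of endpoints can be changed into any other by adding two unconditioned quenches, whose cost does not depend on $N$. The limit (3) therefore exists and is the same for all endpoints. Moreover, every closed $N$-cycle protocol extracts at most $NG$.

**Deleting states cannot increase the yield.** Take a closed protocol for the system restricted to a subset of its states. Hold all other states at a fixed energy $\Lambda$, and extend the policy arbitrarily, with the same endpoints, to records that were previously impossible. As $\Lambda\to\infty$, the probability of leaving the subset within $N$ cycles vanishes, while the work increments stay bounded. The restricted protocol thus extracts at most $NG$, which proves the claim.

## S2. Two-point inequalities

### A. Parametrization

For $j>0$, set $M=e^j$, $g=\phi(j)$, and $\varepsilon=1+g$, so that $M=1+ge^{\varepsilon}$. Differentiation gives

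$$
b=\phi'(j)=\frac{Me^{-\varepsilon}}{\varepsilon},\qquad a=1-b=\int_0^1e^{-\varepsilon s}\,ds,\qquad b+aM=\frac M\varepsilon.\tag{S5}
$$

Thus $\phi(0)=0$, and $\phi'$ increases strictly from $1/e$ to $1$. In particular, $\phi(j)\ge j/e$.

Since $d\varepsilon/dj=b$, we have $\phi''=b\int_0^1se^{-\varepsilon s}ds=ab\,\bar s(\varepsilon)$. Here $\bar s(\varepsilon)$ is the mean of the density proportional to $e^{-\varepsilon s}$ on $[0,1]$. This mean decreases with $\varepsilon$, and $\bar s(1)=(e-2)/(e-1)<0.42$. Using $ab\le1/4$, we obtain

$$
0<\phi''<0.105.\tag{S6}
$$

### B. A sign criterion

Let $f$ be continuous on $[0,\infty)$ and smooth on $(0,\infty)$, with $f''<0$ on $(0,L_0)$ and $f''>0$ on $(L_0,\infty)$. If $f(0)=f(L_1)=f'(L_1)=0$ for some $L_1>0$, then $f\ge0$.

Indeed, two applications of Rolle's theorem give $L_0<L_1$. On $[L_0,\infty)$, the function is convex with a double zero at $L_1$, so it is nonnegative. On $[0,L_0]$, it is concave with nonnegative endpoint values.

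### C. Work of a mixture

With the parameters (S5), take

$$
f(L)=(L-1)\ln(b+aL)-L\ln L+\ln b+\Bigl(\ln\varepsilon+\frac\varepsilon M\Bigr)L.
$$

Then $f(0)=0$ and

$$
f''(L)=\frac{a^2L-b^2}{L\,(b+aL)^2}.
$$

Using $b+aM=M/\varepsilon$, which also gives $a(M-1)=M/\varepsilon-1$, we find

$$
\begin{aligned}
f(M)&=\ln b-\ln M+\ln\varepsilon+\varepsilon=0,\\
f'(M)&=\ln\frac M\varepsilon+\Bigl(1-\frac\varepsilon M\Bigr)-\ln M-1+\ln\varepsilon+\frac\varepsilon M=0.
\end{aligned}
$$

The criterion gives $f\ge0$. Put $L=\mu(x)/p(x)$, average over $p$, and multiply by $b$:

$$
w_b(\mu)\ge b\Bigl[D(\mu\|p)-\ln M+\varepsilon\,\frac{M-1}{M}\Bigr].
$$

Since $b\varepsilon(M-1)/M=e^{-\varepsilon}(M-1)=g$, this is Eq. (8).

### D. Information retained by a mixture

For any $b\in(0,1)$ and $a=1-b$, take $f(L)=h(b+aL)-h(b)h(L)$. Then $f(0)=f(1)=f'(1)=0$, and

$$
f''(L)=\frac{a\,[a-h(b)]\,L-b\,h(b)}{L\,(b+aL)},\qquad a-h(b)=-b\ln b>0.
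$$

The criterion applies again. Averaging over $p$ gives

$$
D(a\mu+bp\,\|\,p)\ge h(b)\,D(\mu\|p).\tag{S7}
$$

## S3. Memoryless feedback and noiseless detectors

**Lower bound.** Let a memoryless policy respond to $o$ with the Boltzmann distribution $\rho_o$. The microstates then form a Markov chain with positive transition probabilities. Let $p$ be its stationary law, and put $q=pK$.

By Eq. (S2), the long-run extraction per cycle is the stationary mean of $\ln\rho_{o_n}(x_n)-\ln\rho_{o_n}(x_{n+1})$. Both microstates have law $p$, so this mean equals

$$
\sum_oq(o)\,w\bigl(p(\cdot\mid o),\rho_o\bigr).\tag{S8}
$$

For the policy (5), $\sum_oq(o)\rho_o=p$, so the chosen reference is the stationary law. Equation (8) with $j=I(p)$ bounds the sum (S8) below by $\phi(I(p))$. Taking the supremum over strictly positive $p$ proves Eq. (9).

This argument uses only stationarity and a pointwise inequality. It therefore also applies to densities on continuous spaces when $0<I(p)<\infty$ and the system starts in $p$. The work terms are then integrable, because $\ln b\le\ln(b+aL)\le\ln(1+L)$.

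**A converse inequality.** Let $p$ and $\rho$ be positive distributions. Let $A$ be a set with $p(A)=1/M<1$, and put $u=\rho(A)$. Take $\varepsilon=1+\phi(\ln M)$, so that $1+(M-1)e^{-\varepsilon}=\varepsilon$. The Gibbs variational inequality, applied to an energy equal to $0$ on $A$ and $\varepsilon$ elsewhere, gives

$$
D(\rho\|p)\ge-\varepsilon(1-u)-\ln(\varepsilon/M).
$$

Using $\ln z\le z-1$, we obtain

$$
\ln M+\ln u-D(\rho\|p)\le\ln(\varepsilon u)+\varepsilon-\varepsilon u\le\phi(\ln M).\tag{S9}
$$

**Noiseless detectors.** Let the reading be a function of the state that takes $M$ values. Put $q_n=p_nK$, and let $S$ denote Shannon entropy. For an arbitrary policy, $I(p_n)=S(q_n)$, and data processing gives $D(\mu_n\|p_{n+1})\ge-\ln q_{n+1}(o_n)$. Equation (2) then yields

$$
\Delta F-\langle W\rangle\le\ln M+\sum_{n=0}^{N-2}\mathbb E\bigl[S(q_{n+1})+\ln q_{n+1}(o_n)\bigr].
$$

Apply Eq. (S9) on the set of readings, with the uniform reference and $A=\{o_n\}$. Each bracket is at most $\phi(\ln M)$. Together with Eq. (9), this proves

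$$
\boxed{G=\phi(\ln M).}\tag{S10}
$$

**List detectors.** The readings are the $s$-element sets $A$, with $K(A\mid x)=\mathbf 1[x\in A]\big/\binom{m-1}{s-1}$. By symmetry, $C=\ln(m/s)$.

For any memoryless policy, the posterior in Eq. (S8) is $p$ conditioned on $A$. Its divergence from $p$ is $-\ln p(A)$, and its divergence from $\rho_A$ is at least $-\ln\rho_A(A)$. By Eqs. (S4) and (S9), the work associated with $A$ is at most $\mathrm W_0\bigl([1/p(A)-1]/e\bigr)$. Furthermore,

$$
\sum_A\frac{q(A)}{p(A)}=\binom ms\Big/\binom{m-1}{s-1}=\frac ms.
$$

Concavity of $\mathrm W_0$ gives $G_1\le\phi(C)$, and Eq. (9) gives equality.

## S4. Feedback at a given overlap

### A. Two-level engine

By Section S1, we may restrict the system to two states $0,1$ that attain the minimum in Eq. (10). Let $\hat x(o)$ be the maximum-likelihood guess, and let $\delta_i$ be its error probability in state $i$. Then $\delta_0+\delta_1=\omega$.

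After each reading, give energy $0$ to the guessed state and energy $\varepsilon=1+g_*$ to the other. Since $e^{-\varepsilon}=g_*$, the upper level has equilibrium occupation $\nu=g_*/(1+g_*)<1/2$.

The system leaves state $i$ with probability $\nu+(1-2\nu)\delta_i$ per cycle. The state with the larger error probability thus has the smaller stationary weight, and the stationary error probability $\bar\delta$ is at most $\omega/2$. The extraction per cycle is

$$
\mathbb E\bigl[H_{n+1}(x_{n+1})-H_{n+1}(x_n)\bigr]=\varepsilon(\nu-\bar\delta)\ge g_*-\frac{1+g_*}{2}\,\omega.
$$

This proves Eq. (11).

### B. Accumulation of readings

Run the policy (12) from $p_0=p$, and return to $p$ with the last quench. Bayes' rule gives $\mathbb E\mu_n=\mathbb Ep_n$, so $\mathbb Ep_n=p$ by induction. Define

$$
J_n=\mathbb E\,D(\mu_n\|p),\qquad J_n^-=\mathbb E\,D(p_n\|p).
$$

The chain rule gives $J_n=J_n^-+\mathbb E\,I(p_n)$. We also have

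$$
I(p_n)=\sum_xp_n(x)\,D\bigl(K(\cdot\mid x)\,\|\,pK\bigr)-D(p_nK\|pK).
$$

The first term is linear in $p_n$ and has mean $I(p)$. The contraction inequality (S1) therefore yields

$$
I(p)-(1-\omega)J_n^-\le J_n-J_n^-\le I(p).\tag{S11}
$$

Equation (S7) gives $J_{n+1}^-\ge h(b)J_n$. Combining the two,

$$
J_{n+1}\ge I(p)+\omega h(b)J_n,\qquad\text{so}\qquad\liminf_{n\to\infty}J_n\ge\frac{I(p)}{1-\omega h(b)}.\tag{S12}
$$

For $b=\phi'(j)$, Eqs. (S3) and (8) give

$$
-\langle W\rangle\ge\sum_{n=0}^{N-2}\bigl[\phi(j)+b\,(J_n-j)\bigr].
$$

Divide by $N$, let $N\to\infty$, and take the supremum over strictly positive $p$. This proves Eq. (13).

## S5. The sharp constant

**Numerical inputs.** Evaluating $ge^{1+g}$ at the two endpoints shows that $0.2784<g_*<0.2785$. Hence $\kappa>0.4$ and $\phi'(\ln2)=2g_*/(1+g_*)<0.436$.

The derivative of $b\,h(b)$ is $1-b+2b\ln b$. This function is convex, negative at $b=1/e$, and zero at $b=1$, so it is negative in between. Consequently,

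$$
b\,h(b)\ge0.436\,h(0.436)>0.088\qquad\text{for }1/e\le b\le0.436.\tag{S13}
$$

**Above one bit ($C>\ln2$).** Strict convexity and $\phi(0)=0$ give $G\ge\phi(C)>\kappa C$.

**One bit ($C=\ln2$).** Equation (13) with $j=\ln2$ gives

$$
G\ge g_*+\omega\,b\,h(b)\ln2\ge g_*+0.06\,\omega.
$$

Thus $G\ge\kappa C$, and equality requires $\omega=0$. Equation (S10) with $M=2$ shows that equality occurs.

**Below one bit ($0<C<\ln2$).** Choose $j\in(0,\ln2)$ with $\phi(j)=\kappa C$. Put $b=\phi'(j)$ and $\tau=\ln2-j>0$. Suppose, for a contradiction, that $G\le\phi(j)$.

Equation (11) and the convexity of $\phi$ then force

$$
\omega\ge\frac{2\,[\phi(\ln2)-\phi(j)]}{1+g_*}\ge\frac{2b\tau}{1.28}.
$$

By Eq. (S13),

$$
\omega\,h(b)>0.1375\,\tau.\tag{S14}
$$

On the other hand, Eq. (S6) shows that $\phi(t)/t=\int_0^1\phi'(st)\,ds$ has derivative at most $0.0525$. Therefore $\kappa-\phi(j)/j\le0.0525\,\tau$. Dividing by $\kappa>0.4$ and using Eq. (S14) gives

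$$
\frac Cj=\frac{\phi(j)}{\kappa j}\ge1-0.132\,\tau>1-\omega\,h(b).
$$

The bracket in Eq. (13) is thus strictly positive, so $G>\phi(j)$. This is a contradiction, and we conclude that

$$
\boxed{G\ge\kappa C,\quad\text{with equality only if } C=\ln2\text{ and }\omega=0.}\tag{S15}
$$

## S6. Weak detectors

Let $b\in(0,1)$ be arbitrary. Put $\rho=a\mu+bp$ and $r=\rho/p\ge b$, so that $\mu-\rho=(b/a)\,p\,(r-1)$. Bounding relative entropy by the chi-squared divergence gives

$$
D(\mu\|\rho)\le\frac{b^2}{a^2}\sum_xp\,\frac{(r-1)^2}{r},\qquad\text{while}\qquad w_b(\mu)=\frac ba\sum_xp\,(r-1)\ln r.
$$

The ratio of corresponding nonzero terms is $(b/a)\int_0^1r^{-s}ds$. It is largest at $r=b$, where it equals $1/\ln(1/b)$. Equation (S4) then gives

$$
w_b(\mu)\ge\lambda\,\bigl[D(\mu\|p)-D(\rho\|p)\bigr],\qquad\lambda=\frac{\ln(1/b)}{1+\ln(1/b)}.\tag{S16}
$$

Now run the policy (12). Convexity and Eq. (S11) give $J_{n+1}^-\le aJ_n\le a[J_n^-+I(p)]$. Since $J_0^-=0$, it follows that $J_n^-\le I(p)/b$ for all $n$. Equation (S11) then implies $J_n-J_n^-\ge(1-\eta/b)I(p)$. By Eqs. (S3) and (S16),

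$$
-\langle W\rangle\ge\lambda\sum_{n=0}^{N-2}(J_n-J_{n+1}^-)\ge\lambda I(p)\Bigl[(N-1)\Bigl(1-\frac\eta b\Bigr)-\frac1b\Bigr].
$$

Choose $b=\sqrt\eta$, let $N\to\infty$, and optimize over $p$. This proves the first inequality of Eq. (14).

For the second, put equal weights on the two states that attain $\omega$. The law of the reading in either state is at total variation distance $\eta/2$ from the average of the two laws. Pinsker's inequality gives $C\ge\eta^2/2$.

## S7. Several quenches per measurement

Let $\rho_1,\dots,\rho_k$ be the intermediate Boltzmann distributions, and put $\rho_0=\mu$ and $\rho_{k+1}=p$. As in Section S1, the extracted work is

$$
\sum_{i=1}^k\sum_x(\rho_{i-1}-\rho_i)\ln\frac{\rho_i}{p}=D(\mu\|p)-\sum_{i=1}^{k+1}D(\rho_{i-1}\|\rho_i).\tag{S17}
$$

We compare a staircase with the area under a curve. The same comparison gives the familiar $1/e$ revenue guarantee for a posted price under a monotone hazard rate [19].

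**The constants.** For positive $v_1,\dots,v_{k+1}$,

$$
\sum_{i=1}^kv_i\ln\frac{v_{i+1}}{v_i}\le\gamma_kv_{k+1},\tag{S18}
$$

with equality when $v_i=\gamma_iv_{i+1}$ for all $i$. This follows by induction from $\max_v[\gamma v+v\ln(v'/v)]=e^{\gamma-1}v'$.

The $\gamma_k$ increase and stay below one. The inequality $1-e^{-z}\le z/(1+z/2)$ shows that $1/(1-\gamma_k)$ grows by at least $1/2$ per step. This proves Eq. (15).

**Achievability.** Set $b_0=0$, $b_{k+1}=1$, and $b_i=\gamma_ib_{i+1}$. Take $\rho_i=(1-b_i)\mu+b_ip$. With $L=\mu/p$, define

$$
\Psi(v)=\sum_xp\,(L-1)\ln[v+(1-v)L].
$$

The work (S17) equals $R[\Psi]=\sum_{i=1}^k(b_i-b_{i-1})\Psi(b_i)$, while $D(\mu\|p)=\int_0^1\Psi(v)\,dv$.

As a function of $t=\ln(1/v)$, $\Psi$ vanishes at $t=0$ and has derivative

$$
\sum_xp\,\frac{(L-1)^2\,v}{v+(1-v)L}.
$$

This derivative is nonnegative and nonincreasing in $t$. Hence $\Psi$ is a nonnegative mixture of the functions

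$$
\Psi_u(v)=\min\{\ln(1/v),\ln(1/u)\},\qquad0\le u<1.
$$

By linearity, it suffices to prove $R[\Psi_u]\ge\gamma_k\int_0^1\Psi_u\,dv=\gamma_k(1-u)$.

Summation by parts and the equality case of Eq. (S18) give $R[\Psi_0]=\gamma_k$. Suppose that exactly $l$ of the nodes $b_1,\dots,b_k$ lie below $u$. Summation by parts and Eq. (S18), applied to $(b_1,\dots,b_l,u)$, give

$$
R[\Psi_0]-R[\Psi_u]=\sum_{i=1}^{l}(b_i-b_{i-1})\ln\frac u{b_i}\le\gamma_l\,u\le\gamma_k\,u.
$$

The extracted work is therefore at least $\gamma_kD(\mu\|p)$.

For the feedback engine, use these mixtures with $\mu=p(\cdot\mid o)$, and measure again once the system has equilibrated in $\rho_k$. The average of $\rho_k$ over readings is $p$, so $p$ is stationary. The return quench merges with the first quench of the next sequence, leaving $k$ quenches per measurement. The engine extracts at least $\gamma_kI(p)$ per measurement, and the supremum over $p$ is $\gamma_kC$.

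**Sharpness for a single relaxation.** Take $\mu=(0,1)$ and $p=(\delta,1-\delta)$. For arbitrary intermediaries, write the first component of $\rho_i$ as $\delta v_i$, so that $v_0=0$ and $v_{k+1}=1$.

Every term of $D(\rho\|\rho')=\sum_x\rho'h(\rho/\rho')$ is nonnegative. Keeping only the first component and using Eq. (S18), we find that the dissipation in Eq. (S17) is at least

$$
\delta\Bigl[1-\sum_{i=1}^kv_i\ln\frac{v_{i+1}}{v_i}\Bigr]\ge\delta\,(1-\gamma_k).
$$

Since $D(\mu\|p)=\delta+O(\delta^2)$, the best extractable fraction tends to $\gamma_k$ as $\delta\to0$.
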